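\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\aff}{\mathsf{Aff}}
\newcommand{\bma}{{\bm{a}}}
\newcommand{\bmu}{{\bm{u}}}
\newcommand{\bmv}{{\bm{v}}}
\newcommand{\bmx}{{\bm{x}}}
\newcommand{\bmxi}{{\bm{\xi}}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\proofstep}[2]{\par\medskip\noindent\textbf{Step #1: #2}\par\smallskip}

\title{A Short Proof of the Sharp Approximation Rate\\
for Neural Networks with Affine Latent Parameterizations}
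\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an affine latent parameterization, the at most $P$ weights and biases of a
ReLU network are fixed affine functions of $M$ real numbers, and only these
numbers may depend on the target. \citet{zhang2026} proved that the best
worst-case uniform error of such a model on the unit $\alpha$-H\"older ball
over $[0,1]^d$ has order $(P\min\{M,P\})^{-\alpha/d}$. We give a short,
self-contained proof of this theorem, including its form for arbitrary
continuous targets, under the same hypotheses and with constants at least as
good. The approximant is one explicit formula, a penalized maximum along the
orbits of a planar map. It needs no quantization, digit extraction, address
network, or boundary repair. The lower bound counts the critical points of one
polynomial by linear algebra and does not use Warren's theorem.
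\end{abstract}

\section{Introduction}\label{sec:introduction}

A large network can often be trained through a small number of coordinates, for
instance inside a fixed affine subspace of its parameter space
\citep{li2018}. To model this, fix an architecture $\Phi$ with $P_\Phi\le P$
parameter slots and an affine map $\calA:\R^M\to\R^{P_\Phi}$. A target $f$ is
then approximated by $\Phi_{\calA(\bmxi_f)}$, where only the latent vector
$\bmxi_f\in\R^M$ is chosen with knowledge of $f$.

\citet{zhang2026} showed that the optimal worst-case error of this model for
$\alpha$-H\"older targets on $[0,1]^d$ has order
\[
 [P\min\{M,P\}]^{-\alpha/d}.
\]
That proof is the only one known to us. Its upper bound is assembled from nine
lemmas, which provide spline loaders, a binary prefix decoder, a two-level
address network, bridges between the rows of a grid, and a median repair of the
strips where the address is wrong. Its lower bound describes the network by a
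Boolean formula in polynomial inequalities and then appeals to the sign-pattern
theorem of \citet{warren1968}. This raises a question:
\begin{quote}
How much of this machinery does the joint law in $P$ and $M$ require?
\end{quote}

We prove the full theorem from two short lemmas for each bound, using only
calculus, compactness, and linear algebra. There are three simplifications.
\begin{enumerate}
\item[(i)] \emph{One orbit replaces the encoder and the decoder.} Every slowly
varying sequence is followed by an orbit of
$(y,z)\mapsto(y+z,6|z|-15\eta)$. The orbit is found by a greedy choice of
preimages, and its starting point is the code.

\item[(ii)] \emph{One maximum replaces addressing, bridging, and boundary
repair.} Continuous functions that are accurate on the members of a closed
cover can be glued by a penalized maximum, whatever they do elsewhere. The
penalty weight is itself a latent coordinate. It may therefore depend on the
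target, and it never has to be estimated.

\item[(iii)] \emph{Continuity replaces the Boolean description.} The output is
continuous in $\bmxi$, so it can cross a level only where one of its polynomial
pieces attains that level. We never need to know which piece is active. A crude
count of critical points then suffices in place of Warren's theorem.
\end{enumerate}

Section~\ref{sec:context} identifies the ideas taken from earlier work, and
Section~\ref{sec:model} states the results. The upper and lower bounds are
proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and
Section~\ref{sec:conclusion} concludes.

\section{Related work, attribution, and scope}\label{sec:context}

The works below are cited for credit and comparison. The proofs invoke no result
from them.

\subsection{Coding and gluing in very deep networks}

The model and the theorem are due to \citet{zhang2026}. The rate for
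$M\asymp P$ goes back to \citet{yarotsky2018}, with an extension to general
widths by \citet{shen2022}. The rate for a bounded number of free parameters
appears in \citet{zhang2023}. From \citet{yarotsky2018} we keep the two-scale
plan: each coarse cell has its own code, separated cells are handled together,
and a deep narrow network unpacks the code.

Those constructions unpack the code by the bit extraction of
\citet{bartlett1998}. Reading stored information through an expanding map is
also a known idea: \citet{yarotsky2020} iterate a polynomial for this purpose,
and \citet{vardi2022} iterate the tent map. Lemma~\ref{lem:orbit} combines this
idea with the greedy sign rule of delta and sigma-delta modulation
\citep[see][]{daubechies2003}. Because we run the rule backward in time, the
iterates themselves serve as increments and need not be converted into digits.

Cell boundaries are usually treated by a partition of unity or by the median
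construction of \citet{lu2021}. \citet{nagler2026} recently simplified the
standard modules, including the median, in a study of bounded weights and higher
smoothness. That construction still uses a flattened index, bridges, digit
extraction, and a median. Our Lemma~\ref{lem:glue} is instead a relative of the
extension formula of \citet{mcshane1934} and of the lattice proof of the
Stone--Weierstrass theorem. Running maxima in narrow networks were used by
\citet{hanin2017}.

\subsection{Capacity bounds}

Deducing an approximation lower bound from an unattainable sign pattern is the
method of \citet{yarotsky2017}, and listing the polynomials of all branches of a
computation goes back to \citet{goldberg1995}. Both are used by
\citet{zhang2026}, together with the reduction to the rank of $\calA$, which we
also keep. Lemma~\ref{lem:regions} is a weak form of the classical bounds of
Oleinik--Petrovsky, Thom, and \citet{milnor1964}. The perturbation by pure
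powers in its proof is a standard device of real algebraic geometry
\citep{basu2006}. Our observation is that this weak form, applied to the output
polynomials alone, already gives the sharp order.

\subsection{Exact real arithmetic and scope}

Like the original theorem, the results concern exact real parameters of
unrestricted size and allow a discontinuous selection $f\mapsto\bmxi_f$. They
say nothing about precision, stability, or training.

\section{Problem formulation and main results}\label{sec:model}

Section~\ref{sec:notation} recalls the setting of \citet{zhang2026}, and
Section~\ref{sec:main} states the two bounds.

\subsection{Notation and model}\label{sec:notation}

Fix $d\in\N^+$, and let $\varrho(t):=\max\{t,0\}$ act componentwise. We write
$\dist$ for distance in the $\ell^1$ norm. For a box $Q=\prod_i[b_i,b_i']$,
\begin{equation}\label{eq:dist}
 \dist(\bmx,Q)=\sum_{i=1}^d\bigl(\varrho(b_i-x_i)+\varrho(x_i-b_i')\bigr).
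\end{equation}
The norm $\|\cdot\|_\infty$ is the uniform norm on $[0,1]^d$. For
$f\in C([0,1]^d)$, the modulus of continuity $\omega_f(t)$ is the supremum of
$|f(\bmx)-f(\bmx')|$ over points of the cube with $\|\bmx-\bmx'\|_2\le t$.

\subsubsection*{Architectures and latent maps}
An architecture $\Phi$ of depth $L\ge1$ is a list of hidden widths
$n_1,\ldots,n_L\in\N^+$, and its width is their maximum. With $n_0=d$ and
$n_{L+1}=1$, it realizes the functions
\[
 \Phi_{\bm\theta}
 =\mathcal L_{L+1}\circ\varrho\circ\mathcal L_L\circ\cdots
  \circ\varrho\circ\mathcal L_1,
 \qquad
 \mathcal L_\ell:\R^{n_{\ell-1}}\to\R^{n_\ell}\ \text{affine}.
\]
The vector $\bm\theta$ lists all
$P_\Phi:=\sum_{\ell=1}^{L+1}n_\ell(n_{\ell-1}+1)$ weights and biases, zeros
included. The set of affine maps from $\R^M$ to $\R^{P_\Phi}$ is
$\aff(M,P_\Phi)$.

\subsubsection*{Targets, minimax error, and constants}
For $0<\alpha\le1$, let $\calH_d^\alpha$ consist of the functions on $[0,1]^d$
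with $\|f\|_\infty\le1$ and $|f(\bmx)-f(\bmx')|\le\|\bmx-\bmx'\|_2^\alpha$.
With the convention $\inf\varnothing=+\infty$, put
\[
 \calE_{\alpha,d}(M,P)
 :=\inf_{\Phi:\,P_\Phi\le P}\ \inf_{\calA\in\aff(M,P_\Phi)}\
 \sup_{f\in\calH_d^\alpha}\ \inf_{\bmxi\in\R^M}
 \|f-\Phi_{\calA(\bmxi)}\|_\infty .
\]
To allow a direct comparison, we use Zhang's constants unchanged:
\begin{align*}
 N_d&:=3^d\bigl(\max\{20d,96\}+4\bigr),
 &B_d&:=(48+2d)N_d(N_d+1)+N_d(d+2)+1,\\
 P_d^\star&:=2^{2d+2}B_d,
 &C_d&:=4\cdot8^{1/d}\sqrt d\,B_d^{2/d}.
\end{align*}
Since $N_d\ge6d+10$ and $N_d\ge2^{d+2}$, we have
\begin{equation}\label{eq:Bd}
 B_d\ge7(6d+10)(6d+11)
 \qquad\text{and}\qquad
 B_d\ge2^{d+2}.
\end{equation}
No other property of $B_d$ will be needed.

\subsection{Main results}\label{sec:main}

\begin{theorem}[Upper bound for continuous targets]\label{thm:upper}
Let $M\ge4$ and $P\ge P_d^\star$ be integers. There are an architecture $\Phi$
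with $P_\Phi\le P$, width at most $6d+10$, and depth at most
$6\lfloor P/B_d\rfloor$, and a map $\calA\in\aff(M,P_\Phi)$, such that every
$f\in C([0,1]^d)$ has a latent vector $\bmxi_f\in\R^M$ with
\[
 \|f-\Phi_{\calA(\bmxi_f)}\|_\infty
 \le3\,\omega_f\bigl(C_d[P\min\{M,P\}]^{-1/d}\bigr).
\]
\end{theorem}

\begin{corollary}[Upper bound for H\"older targets]\label{cor:holder}
In Theorem~\ref{thm:upper}, if $f$ is $\alpha$-H\"older with constant
$\lambda$, then the error in each $L^p([0,1]^d)$, $1\le p\le\infty$, is at most
$3C_d^\alpha\lambda[P\min\{M,P\}]^{-\alpha/d}$. In particular,
$\calE_{\alpha,d}(M,P)\le3C_d^\alpha[P\min\{M,P\}]^{-\alpha/d}$.
\end{corollary}

\begin{proof}
Here $\omega_f(t)\le\lambda t^\alpha$, and the cube has volume one.
\end{proof}

\begin{theorem}[Lower bound for H\"older targets]\label{thm:lower}
For all $M,P\in\N^+$ and $0<\alpha\le1$,
\[
 \calE_{\alpha,d}(M,P)\ge\tfrac12\,[3P\min\{M,P\}]^{-\alpha/d}.
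\]
\end{theorem}

Hence $\calE_{\alpha,d}(M,P)\asymp_{\alpha,d}[P\min\{M,P\}]^{-\alpha/d}$ for
$M\ge4$ and $P\ge P_d^\star$.

\begin{remark}[Comparison with the original statements]
These results imply Theorem~3.1, Corollary~3.2, and Theorem~3.3 of
\citet{zhang2026}. The hypotheses there are the same. The width bound there is
$N_d$, the depth bound is $18\lfloor P/B_d\rfloor+30+2d$, the factor in front of
$\omega_f$ is $d+2\ge3$, and the constant obtained in the lower bound is
$4^{-(\alpha+1)}2^{-\alpha}8^{-\alpha/d}<\frac12\,3^{-\alpha/d}$.
\end{remark}

\section{Constructive proof of the upper bound}\label{sec:upper}

Section~\ref{sec:tools} proves two lemmas that do not mention networks.
Section~\ref{sec:construction} uses them on a grid with $K^d$ coarse cells, each
divided into $m^d$ fine cells. Section~\ref{sec:budgets} chooses $K$ and $m$.

\subsection{Orbit fitting and gluing}\label{sec:tools}

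For $\eta\in\R$, define the planar map
\[
 T_\eta(y,z):=(y+z,\ 6|z|-15\eta).
\]
Its second coordinate ignores the sign of $z$, so this sign can be chosen freely
when the map is run backward.

\begin{lemma}[Orbit fitting]\label{lem:orbit}
Let $\eta\ge0$, and let $g_1,\ldots,g_J\in\R$ satisfy $|g_{t+1}-g_t|\le2\eta$
for $t<J$. There is a point $(y,z)\in\R^2$ such that the first coordinate of
$T_\eta^{t-1}(y,z)$ is within $3\eta$ of $g_t$ for $t=1,\ldots,J$.
\end{lemma}

\begin{proof}
We construct an orbit $(y_t,z_t)$ with $|y_t-g_t|\le3\eta$ and $|z_t|\le3\eta$,
working backward from $(y_J,z_J):=(g_J,0)$. Given $(y_{t+1},z_{t+1})$, we have
\[
 s:=\frac{z_{t+1}+15\eta}{6}\in[2\eta,3\eta],
 \qquad
 |y_{t+1}-g_t|\in[0,5\eta].
\]
Put $z_t:=s$ if $y_{t+1}\ge g_t$ and $z_t:=-s$ otherwise, and put
$y_t:=y_{t+1}-z_t$. Then $T_\eta(y_t,z_t)=(y_{t+1},z_{t+1})$, $|z_t|\le3\eta$,
and $|y_t-g_t|=\bigl||y_{t+1}-g_t|-s\bigr|\le3\eta$. Take $(y,z):=(y_1,z_1)$.
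\end{proof}

The second lemma turns local approximants into a global one.

\begin{lemma}[Gluing by a penalized maximum]\label{lem:glue}
Let $X$ be compact and $\varepsilon>0$. Let $g$, $h_j$, and $\delta_j\ge0$ be
finitely many continuous functions on $X$. Suppose that the sets
$\{\delta_j=0\}$ cover $X$ and that $|h_j-g|<\varepsilon$ on $\{\delta_j=0\}$
for each $j$. Then, for all sufficiently large $\Lambda\ge0$,
\[
 \bigl|\max_j(h_j-\Lambda\delta_j)-g\bigr|<\varepsilon\qquad\text{on }X.
\]
\end{lemma}

\begin{proof}
At each point some $\delta_j$ vanishes, so the maximum exceeds $g-\varepsilon$.
For the other direction, fix $j$. On the compact set
$\{h_j\ge g+\varepsilon\}$, the function $\delta_j$ is positive, so
$(h_j-g)/\delta_j$ is bounded. Hence $h_j-\Lambda\delta_j\le g$ on this set once
$\Lambda$ is large. Off this set, $h_j-\Lambda\delta_j\le h_j<g+\varepsilon$.
\end{proof}

\subsection{Construction on a two-scale grid}\label{sec:construction}

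\begin{proposition}[Construction with integer resources]\label{prop:grid}
For $K,m\in\N^+$, there are an architecture $\Phi$ of width at most $6d+10$ and
depth at most $2K^d+4(2m)^d$, and a map $\calA\in\aff(2K^d+2,P_\Phi)$, such that
every $f\in C([0,1]^d)$ has a latent vector $\bmxi$ with
\[
 \|f-\Phi_{\calA(\bmxi)}\|_\infty
 \le3\,\omega_f\Bigl(\frac{\sqrt d}{Km}\Bigr).
\]
\end{proposition}

\begin{proof}
Each coarse cell stores the starting point of an orbit that follows the target
through its fine cells, and a penalized maximum selects the relevant time. We
rescale and approximate $g(\bmx):=f(\bmx/K)$ on $X:=[0,K]^d$.

\proofstep{1}{Write down the approximant.}

The coarse cells are $Q_\bma:=\bma+[0,1]^d$ for $\bma\in\{0,\ldots,K-1\}^d$. For
$\gamma\in\{0,1\}^d$, let $I_\gamma$ be the possibly empty set of these indices
with $\bma\equiv\gamma\pmod2$. Divide $[0,1]^d$ into closed cubes
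$R_1,\ldots,R_{m^d}$ of side $1/m$, numbered so that consecutive cubes share a
face. Such a numbering exists by induction on $d$: traverse the $m$ slices in
turn, reversing the order in every second slice.

The latent vector $\bmxi$ consists of one pair $(y_\bma,z_\bma)$ for each coarse
cell and two further numbers $\eta,\Lambda$. For each $\gamma$, define continuous
functions of $\bmx$, with values in $\R^d\times\R^3$, by
\begin{equation}\label{eq:load}
 (\bmu_\gamma,e_\gamma,Y_\gamma,Z_\gamma)
 :=(\bmx,1,0,0)
 +\sum_{\bma\in I_\gamma}
 \varrho\bigl(1-2\dist(\bmx,Q_\bma)\bigr)\,(-\bma,-1,y_\bma,z_\bma).
\end{equation}
For $t=1,\ldots,m^d$, let $h_{\gamma,t}$ be the first coordinate of
$T_\eta^{t-1}(Y_\gamma,Z_\gamma)$, and let
$\delta_{\gamma,t}:=e_\gamma+\dist(\bmu_\gamma,R_t)$. The approximant is
\begin{equation}\label{eq:F}
 F_\bmxi:=\max_{\gamma,t}\,\bigl(h_{\gamma,t}-\Lambda\delta_{\gamma,t}\bigr).
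\end{equation}

Distinct cells indexed by $I_\gamma$ are at distance at least $1$, so at each
point at most one term of the sum in \eqref{eq:load} is nonzero. Hence
$e_\gamma(\bmx)\ge0$, with equality exactly when $\bmx\in Q_\bma$ for some
$\bma\in I_\gamma$. In that case \eqref{eq:load} equals
$(\bmx-\bma,0,y_\bma,z_\bma)$. It follows that $\delta_{\gamma,t}\ge0$ and
\begin{equation}\label{eq:zeros}
 \{\delta_{\gamma,t}=0\}=\bigcup_{\bma\in I_\gamma}(\bma+R_t).
\end{equation}
These sets cover $X$.

\proofstep{2}{Choose the latent vector.}

Put $\eta:=\frac12\omega_f\bigl(\sqrt d/(Km)\bigr)$, and let $g_{\bma,t}$ be the
value of $g$ at the center of $\bma+R_t$. Then
$|g_{\bma,t+1}-g_{\bma,t}|\le2\eta$, and $|g-g_{\bma,t}|\le2\eta$ on $\bma+R_t$.

Suppose that $\eta>0$. Let $(y_\bma,z_\bma)$ be the point given by
Lemma~\ref{lem:orbit} for the sequence $(g_{\bma,t})_t$. For
$\bma\in I_\gamma$, we have $(Y_\gamma,Z_\gamma)=(y_\bma,z_\bma)$ on
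$\bma+R_t$, so $|h_{\gamma,t}-g_{\bma,t}|\le3\eta$ there. Thus
$|h_{\gamma,t}-g|\le5\eta$ on the set \eqref{eq:zeros}. Lemma~\ref{lem:glue}
with $\varepsilon=6\eta$ supplies $\Lambda$ such that $|F_\bmxi-g|<6\eta$ on $X$,
which is the required bound.

If $\eta=0$, then $g$ is a constant $\kappa$. Take $(y_\bma,z_\bma):=(\kappa,0)$
and $\Lambda:=|\kappa|$. Now $h_{\gamma,t}=\kappa-\kappa e_\gamma$, so each term
of \eqref{eq:F} is at most $\kappa$, with equality on the set \eqref{eq:zeros}.
Hence $F_\bmxi=g$ on $X$.

\proofstep{3}{Realize the approximant with affinely generated parameters.}

Call a map
$\bmv\mapsto\bm V(\bmxi)\varrho(\bm W\bmv+\bm c)+\bm b(\bmxi)$ a \emph{block} if
$\bm W,\bm c$ are fixed and $\bm V,\bm b$ are affine in $\bmxi$. A composition of
$L$ blocks is a network of depth $L$ whose parameters are all affine in $\bmxi$.
Indeed, if the next block has fixed part $\bm W',\bm c'$, the layer joining the
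two has matrix $\bm W'\bm V(\bmxi)$ and bias $\bm W'\bm b(\bmxi)+\bm c'$.

Consider the following program, whose state is
$(\bmx,\bmu,e,y,z,s,F)\in\R^{2d+5}$. Coordinates not assigned in a line are left
unchanged.
\[
\begin{array}{rl}
 1. & \bmx\leftarrow K\cdot\text{input},\quad
      \text{all other coordinates}\leftarrow0\\[2pt]
    & \text{for each }\gamma\in\{0,1\}^d:\\[2pt]
 2. & \qquad(\bmu,e,y,z)\leftarrow(\bmx,1,0,0)\\[2pt]
    & \qquad\text{for each }\bma\in I_\gamma:\\[2pt]
 3. & \qquad\qquad s\leftarrow\dist(\bmx,Q_\bma)\\[2pt]
 4. & \qquad\qquad(\bmu,e,y,z)\leftarrow(\bmu,e,y,z)
      +\varrho(1-2s)\,(-\bma,-1,y_\bma,z_\bma)\\[2pt]
    & \qquad\text{for }t=1,\ldots,m^d:\\[2pt]
 5. & \qquad\qquad s\leftarrow y-\Lambda e-\Lambda\dist(\bmu,R_t)\\[2pt]
 6. & \qquad\qquad(y,z,F)\leftarrow
      \bigl(y+z,\ 6|z|-15\eta,\ F+\varrho(s-F)\bigr)
\end{array}
\]
The very first execution of line~6 stores $s$ in $F$, in place of
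$F+\varrho(s-F)=\max\{F,s\}$. Lines~2--4 compute \eqref{eq:load}, and lines~5--6
accumulate the maximum \eqref{eq:F}. The final value of $F$ is therefore
$F_\bmxi(K\cdot\text{input})$.

Each executed line is a block with at most $6d+10$ hidden units. Of these,
$4d+10$ compute $\varrho(v)$ and $\varrho(-v)$ for every state coordinate $v$,
giving $v$ as their difference and $|v|$ as their sum. Lines~3 and~5 also use the
$2d$ units in \eqref{eq:dist}, and lines~4 and~6 use one extra unit. No hidden
unit involves $\bmxi$. The latent coordinates occur only as output weights
($y_\bma$, $z_\bma$, $\pm\Lambda$) and as an output bias ($-15\eta$). The number
of executed lines is
\[
 1+2^d+2K^d+2(2m)^d\le2K^d+4(2m)^d.
\]
Composing the blocks, and keeping only the output $F$ of the last one, gives
$\Phi$ and $\calA$. Both depend only on $(d,K,m)$.
\end{proof}

\subsection{Meeting the two budgets}\label{sec:budgets}

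\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set $D:=\lfloor P/B_d\rfloor$, $p:=(P/B_d)^{1/d}$, and
$\mu:=(\min\{M,P\}/B_d)^{1/d}$. Then $\mu\le p$, and $p\ge4$ because
$P\ge P_d^\star$. Apply Proposition~\ref{prop:grid} with
\[
 K:=\lceil3\mu/4\rceil,\qquad m:=\lfloor p/2\rfloor .
\]

Since $K\le3p/4+1\le p$ and $2m\le p$, the integers $K^d$ and $(2m)^d$ are at
most $D$. The depth is thus at most $6D$, and \eqref{eq:Bd} gives
\[
 P_\Phi\le(6D+1)(6d+10)(6d+11)\le B_dD\le P.
\]

If $K=1$, the latent dimension is $4\le M$. Otherwise $\mu>1$, so $K\le2\mu$, and
\eqref{eq:Bd} gives $2K^d+2\le4(2\mu)^d\le2^{d+2}M/B_d\le M$. We extend $\calA$
to $\R^M$ by ignoring any remaining coordinates.

Finally, $m\ge2$ implies $p/2<m+1\le3m/2$, so $m\ge p/3$. Hence
$Km\ge p\mu/4$, and
\[
 \frac{\sqrt d}{Km}
 \le4\sqrt d\,B_d^{2/d}[P\min\{M,P\}]^{-1/d}
 \le C_d[P\min\{M,P\}]^{-1/d}.
\]
The theorem follows because $\omega_f$ is nondecreasing.
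\end{proof}

\section{Proof of the H\"older lower bound}\label{sec:lower}

Section~\ref{sec:regions} counts the regions cut out by one polynomial.
Section~\ref{sec:signs} deduces that the network misses a sign pattern on any
$3P\min\{M,P\}$ points. Section~\ref{sec:completion} builds a H\"older target
with that pattern.

\subsection{Regions cut out by one polynomial}\label{sec:regions}

\begin{lemma}[Counting regions by critical points]\label{lem:regions}
Let $k,r\in\N^+$, let $q$ be a real polynomial of degree at most $k$ on $\R^r$,
and let $\Omega_1,\ldots,\Omega_J\subseteq\R^r$ be disjoint open sets. Suppose
that, for each $j$, the polynomial $q$ vanishes on the boundary of $\Omega_j$ and
is nonzero somewhere in $\Omega_j$. Then $J\le(2k+1)^r$.
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ so small that
\[
 G(\bmxi):=q(\bmxi)^2-\varepsilon\sum_{i=1}^r\xi_i^{2k+2}
\]
is positive somewhere in each $\Omega_j$. The function $G$ is nonpositive on the
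boundary of $\Omega_j$ and tends to $-\infty$ at infinity. Its maximum over the
closure of $\Omega_j$ is therefore attained at a point $\bm\zeta_j\in\Omega_j$.
At these $J$ distinct points $\nabla G=0$, that is,
\[
 \xi_i^{2k+1}=\frac{q\,\partial_iq}{(k+1)\varepsilon},\qquad i=1,\ldots,r.
\]
The right side has degree less than $2k+1$. Thus, on
$\{\bm\zeta_1,\ldots,\bm\zeta_J\}$, any monomial with an exponent above $2k$
agrees with a polynomial of lower total degree. By induction on the degree, every
polynomial agrees on this set with a linear combination of the $(2k+1)^r$
monomials whose exponents are all at most $2k$. Polynomials take arbitrary
prescribed values at $J$ distinct points, so the value vectors of these monomials
span $\R^J$.
\end{proof}

\subsection{A missing sign pattern under affine parameter tying}\label{sec:signs}

\begin{lemma}[Missing sign pattern]\label{lem:signs}
Let $P_\Phi\le P$, $\calA\in\aff(M,P_\Phi)$, and $n:=3P\min\{M,P\}$. For any
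$\bmx_1,\ldots,\bmx_n\in\R^d$, there is $\bmv\in\{-1,1\}^n$ such that no $\bmxi$
satisfies $v_i\Phi_{\calA(\bmxi)}(\bmx_i)>0$ for all $i$.
\end{lemma}

\begin{proof}
The image of $\calA$ is an affine subspace of dimension at most
$r:=\min\{M,P\}$. After reparameterizing it, we may assume that
$\bmxi\in\R^r$. Each function
$\varphi_i(\bmxi):=\Phi_{\calA(\bmxi)}(\bmx_i)$ is continuous.

Let $U$ be the number of hidden units. Every hidden unit and the output unit have
a bias and at least one weight, so $2U+2\le P$. For $\sigma\in\{0,1\}^U$, replace
the activation of the $j$th hidden unit by multiplication by $\sigma_j$. This
turns $\varphi_i$ into a polynomial $p_{i,\sigma}(\bmxi)$. Its degree is at most
$U+1\le2^U$, since each of the at most $U+1$ affine layers raises the degree by
at most one. At every $\bmxi$, we have $\varphi_i(\bmxi)=p_{i,\sigma}(\bmxi)$ for
the $\sigma$ that marks the active units.

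Suppose that every $\bmv\in\{-1,1\}^n$ is attained, say at $\bmxi_\bmv$. Choose a
level $\tau$ with $|\tau|<\min_{i,\bmv}|\varphi_i(\bmxi_\bmv)|$ that differs from
the finitely many numbers $p_{i,\sigma}(\bmxi_\bmv)$. Put
\[
 q:=\prod_{i,\sigma}(p_{i,\sigma}-\tau),
 \qquad
 \Omega_\bmv:=\bigl\{\bmxi:v_i\bigl(\varphi_i(\bmxi)-\tau\bigr)>0
 \text{ for all }i\bigr\}.
\]
The $2^n$ sets $\Omega_\bmv$ are open and disjoint, with
$\bmxi_\bmv\in\Omega_\bmv$ and $q(\bmxi_\bmv)\ne0$. At a boundary point of
$\Omega_\bmv$, some $\varphi_i$ equals $\tau$, so $q$ vanishes. Moreover,
$\deg q\le n4^U\le n2^{P-2}$. Since $n\le3P^2<4^P$, Lemma~\ref{lem:regions} gives
\[
 2^n\le(n2^{P-1}+1)^r\le(n2^P)^r<2^{3Pr}=2^n,
\]
a contradiction.
\end{proof}

\subsection{From the missing pattern to the minimax bound}\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix any $\Phi$ with $P_\Phi\le P$ and any $\calA\in\aff(M,P_\Phi)$. Put
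$n:=3P\min\{M,P\}$ and $\Delta:=n^{-1/d}\le1$. The grid
$\Delta\mathbb Z^d\cap[0,1]^d$ has $(\lfloor n^{1/d}\rfloor+1)^d>n$ points. Choose
distinct grid points $\bmx_1,\ldots,\bmx_n$, take $\bmv$ from
Lemma~\ref{lem:signs}, and define
\[
 f(\bmx):=\Bigl(\min\Bigl\{\Delta,\
 \min_{i:\,v_i=-1}\|\bmx-\bmx_i\|_2\Bigr\}\Bigr)^{\alpha}
 -\frac{\Delta^\alpha}{2},
\]
where an empty minimum is $+\infty$. The expression in parentheses is
$1$-Lipschitz with values in $[0,\Delta]$, and
$|a^\alpha-b^\alpha|\le|a-b|^\alpha$ for $a,b\ge0$. Hence $f\in\calH_d^\alpha$.
Distinct grid points are at least $\Delta$ apart, so
$f(\bmx_i)=v_i\Delta^\alpha/2$ for every $i$.

For each $\bmxi$, some $i$ has $v_i\Phi_{\calA(\bmxi)}(\bmx_i)\le0$, and therefore
$\|f-\Phi_{\calA(\bmxi)}\|_\infty\ge\Delta^\alpha/2$. As the pair $(\Phi,\calA)$
was arbitrary, $\calE_{\alpha,d}(M,P)\ge\frac12n^{-\alpha/d}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

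Both halves of Zhang's law
$\calE_{\alpha,d}(M,P)\asymp_{\alpha,d}[P\min\{M,P\}]^{-\alpha/d}$ have short
elementary proofs, and each shows why the two budgets multiply. In the upper
bound, the latent vector stores on the order of $\min\{M,P\}$ starting points,
and the network follows the selected orbit for on the order of $P$ steps. In the
lower bound, one polynomial of degree $2^{O(P)}$ in $\min\{M,P\}$ variables
separates the attainable sign patterns, and it cuts out at most
$2^{O(P\min\{M,P\})}$ regions. The argument gives no bound on the penalty weight
$\Lambda$, so a version with bounded weights would need a quantitative form of
Lemma~\ref{lem:glue}.

\end{document}
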